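# Sharp Iteration Constants of Eigenspace-respecting Interior Point Methods for LP and SDP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the iteration bounds of interior point methods based on kernel functions can be lowered within a wider class, the *eigenspace-respecting* methods. These are feasible primal-dual methods whose scalings and right-hand sides never split an eigenspace of dimension above $n/2$ that is shared by all earlier search directions. An iteration may solve several Newton systems simultaneously. The class contains the algorithm of Touil and Chikouche with any kernel function, barrier update and step-size rule. For a start on the central path and $\log 2\le\log\frac n\varepsilon=o(\sqrt n)$, the optimal worst-case number of iterations in this class is $(\frac{\sqrt2}4+o(1))\sqrt n\log\frac n\varepsilon$ for linear programming and $(\frac{\sqrt3}4+o(1))\sqrt n\log\frac n\varepsilon$ for semidefinite programming. The lower bounds come from explicit problems, each hard for all methods of the class at once. For large $n$, both are attained within any fixed factor $1+\eta$ by an algorithm that solves a bounded number of Newton systems per iteration.

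**Keywords** Semidefinite Programming; Primal-Dual Interior Point Methods; Kernel Functions; Lower Bounds; Complexity Analysis

**2000 MR Subject Classification** 90C22; 90C51; 90C60

## 1 Introduction

Primal-dual interior point methods (IPMs) reduce the duality gap from $n$ to $\varepsilon$ in $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations, for linear programming (LP) and semidefinite programming (SDP) alike. For example, the full Newton step method for LP takes about $\sqrt{2n}\log\frac n\varepsilon$ iterations [17].

Peng et al. [15] and Bai et al. [2] showed how a kernel function determines a search direction, and many kernels have been analyzed since. Touil and Chikouche [20] considered SDP with the hyperbolic kernel
$$\psi(t)=\frac{t^2-1}{2\sinh^2(1)}+\coth(t)-\coth(1).$$
They obtained the bounds $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ for large updates and $\mathcal O(\sqrt n\log\frac n\varepsilon)$ for small updates, and asked for a better hyperbolic kernel. The search for kernels continues [21]. In this literature the SDP bounds regularly agree with their LP counterparts. We ask where the search must end, and whether it ends at the same place for both problems.

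Several lower bounds are known for LP. Todd and Ye [19] proved that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [6] reached $\sqrt n$ up to logarithmic factors for methods that follow the central path closely. Mut and Terlaky [12] reached every exponent below $1/2$ for a predictor-corrector method. Allamigeon et al. [1] obtained exponential bounds in a wide neighborhood, using very large coefficients. None of these results identifies a leading constant or separates SDP from LP.

Our starting point is the way in which [20] passes from $\psi(t)$ to the matrix $\psi(V)$: whatever $\psi$ is, a multiple eigenvalue of $V$ stays multiple. We keep only a weak form of this property (Definition 2.2) and impose no neighborhood. Put
$$\kappa=2\ \text{ for LP},\qquad \kappa=3\ \text{ for SDP}.$$
For a central start and $\log2\le\log\frac n\varepsilon=o(\sqrt n)$, we prove that the best worst-case iteration count in the resulting class is
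$$\Big(\frac{\sqrt\kappa}4+o(1)\Big)\sqrt n\,\log\frac n\varepsilon. \tag{1.1}$$
Thus no kernel improves the order of the small-update bound in [20]. Moreover, within this class SDP needs $\sqrt{3/2}$ times as many iterations as LP.

Our examples adapt the chain constructions used for first-order methods [13], and our class is modeled on the zero-respecting algorithms of [4]. Invariant subspaces of the kind we use occur in the dimension reduction of Permenter and Parrilo [16]. Our algorithm measures proximity in $V$-space, as in [5, 8], and searches over several directions, as in [9].

Section 2 defines the class of methods. Section 3 constructs the hard problems. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 compares the result with other methods, and Section 7 concludes.

We use the following notation. $\mathbb S^n$ is the space of real symmetric matrices, with $\langle X,S\rangle=\operatorname{tr}(XS)$. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We write $\mathbb E=\mathbb S^n$ for SDP, and let $\mathbb E$ be the space of diagonal matrices for LP. The unit vectors are $e_i$, and $I_T$ is the orthogonal projector onto a subspace $T$.

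## 2 Preliminaries

### 2.1 Matrices and Matrix Functions

A symmetric matrix is *scalar on $T$* if $T$ lies in one of its eigenspaces. This property is preserved by linear combinations, matrix functions and products $YZY$.

For $X,S\succ0$, the Nesterov–Todd scaling is the unique $W\succ0$ with $WSW=X$. It and the scaled matrix are
$$W(X,S)=X^{\frac12}(X^{\frac12}SX^{\frac12})^{-\frac12}X^{\frac12},\qquad V(X,S)=W^{-\frac12}XW^{-\frac12}=W^{\frac12}SW^{\frac12}.$$
For $X,S\succeq0$, the *fidelity* (see [3]) is
$$F(X,S)=\tfrac12\inf_{Y\succ0}\big(\langle X,Y\rangle+\langle S,Y^{-1}\rangle\big). \tag{2.1}$$

**Lemma 2.1.** *$F$ is symmetric, jointly concave, positively homogeneous and monotone in each argument. Moreover:*

(i) *$F(G^{-\frac12}XG^{-\frac12},G^{\frac12}SG^{\frac12})=F(X,S)$ for $G\succ0$, and $F(X,X)=\operatorname{tr}X$.*

(ii) *For $X,S\succ0$, we have $F(X,S)=\operatorname{tr}V(X,S)$, and $2F$ has gradient $(W^{-1},W)$, where $W=W(X,S)$.*

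*Proof.* The first assertions and (i) follow from (2.1) and $Y+Y^{-1}\succeq2I$. By (i), $F=\operatorname{tr}V(X,S)$ on positive definite pairs, so $F$ is smooth there. The infimum is attained at $Y=W^{-1}$, which gives the gradient. □

### 2.2 Primal-dual Methods

A problem given with a point on its central path can be scaled so that this point is $(I,I)$. We therefore consider, for $A_1,\dots,A_m\in\mathbb E$,
$$\min\{\operatorname{tr}X:\ \langle A_i,X\rangle=\operatorname{tr}A_i\ (1\le i\le m),\ X\in\mathbb E,\ X\succeq0\}$$
and its dual. Let $\mathcal L^\perp=\operatorname{span}(A_1,\dots,A_m)$, with orthogonal complement $\mathcal L$ in $\mathbb E$. A pair $X,S\succeq0$ is feasible if $X\in I+\mathcal L$ and $S\in I+\mathcal L^\perp$. Its gap is
$$\langle X,S\rangle=\operatorname{tr}X+\operatorname{tr}S-n. \tag{2.2}$$

For $W,R\in\mathbb E$ with $W\succ0$, the *Newton system* is
$$\Delta X\in\mathcal L,\qquad \Delta S\in\mathcal L^\perp,\qquad \Delta X+W\Delta SW=R. \tag{2.3}$$
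It has a unique solution, because $R=0$ forces $\|W^{\frac12}\Delta SW^{\frac12}\|^2=-\langle\Delta X,\Delta S\rangle=0$.

**Definition 2.2.** *A method starts at $(I,I)$. In each iteration it selects finitely many pairs $(W,R)$ and then solves (2.3) for each. It moves to a pair $X,S\succeq0$ such that $X-I$ is in the span of all $\Delta X$ found so far, and $S-I$ is in the span of all $\Delta S$ found so far.*

*The method is* eigenspace-respecting *if it obeys the following rule. Whenever all directions of the earlier iterations are scalar on a subspace $T$ with $\dim T>n/2$, every $W$ and $R$ of the current iteration is scalar on $T$.*

Subject to this rule, the choices may be random, may depend on all the data, and may use unlimited computation.

**Lemma 2.3.** *Algorithm 1 of [20], started at $(I,I)$ and counted by inner iterations, is eigenspace-respecting. This remains true if the kernel, the barrier parameter and separate primal and dual step-sizes are chosen freely at every iteration.*

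*Proof.* That algorithm solves (2.3) with $W=W(X,S)$ and
$$R=-\sqrt\mu\,W^{\frac12}\psi'\big(V(X,S)/\sqrt\mu\big)W^{\frac12}.$$
If the earlier directions are scalar on $T$, then so are $X$ and $S$, and hence so are $W$ and $R$. □

## 3 The Hard Problems and Their Properties

Throughout this section, $n\ge44$, $0<\varepsilon<n$, and $K$ is an integer with
$$1\le K\le\frac n4,\qquad K+1\le\Big(\frac{\sqrt{\kappa(n-2K)}}4-1\Big)\log\frac n\varepsilon. \tag{3.1}$$

### 3.1 Construction

Put $d_j=n-2j$ and $m_0=(n-\varepsilon)/2$. For $0\le j<K$, define in the LP case
$$s_j=\sqrt{2(\varepsilon+m_j^2/d_j)},\qquad m_{j+1}=m_j-s_j. \tag{3.2}$$
In the SDP case, put $v_0=0$ and define
$$s_j=\sqrt{\varepsilon+m_j^2/d_j+v_j^2},\qquad v_{j+1}=\tfrac12s_j,\qquad m_{j+1}=m_j+v_j-\tfrac32s_j. \tag{3.3}$$

**Lemma 3.1.** *In both cases, $m_j\ge0$ for $0\le j\le K$.*

*Proof.* Let $N=n-2K\ge22$ and $z=\frac12\sqrt{\kappa N}-1$. Put $r(t)=\sqrt{N\varepsilon+t^2}$ and $y(t)=t+r(t)$. The function $y$ is increasing and convex, with $y'=y/r$. Hence
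$$y(t-s)\ge(1-\omega)y(t)\quad\text{if } s\le\omega r(t). \tag{3.4}$$
Since $m_0/\sqrt{n\varepsilon}=\sinh(\frac12\log\frac n\varepsilon)$ and $N\le n$, we have $y(m_0)\ge\sqrt{n/\varepsilon}\,y(0)$. By (3.1), $(1-1/z)^{K+1}\ge e^{-(K+1)/(z-1)}\ge\sqrt{\varepsilon/n}$. It therefore suffices to prove
$$y(m_j)\ge(1-1/z)^{j+1}y(m_0). \tag{3.5}$$

For LP, $s_j\le\sqrt{2/N}\,r(m_j)\le r(m_j)/z$, so (3.4) gives (3.5).

For SDP, $z\ge3$. Put $f_j=m_j+v_j$, so that $f_{j+1}=f_j-s_j$. We show by induction that (3.5) holds together with
$$v_j\le\frac{r(f_j)}{2(z-1)},\qquad y(f_j)\ge(1-1/z)^jy(m_0).$$
All three statements hold for $j=0$. If they hold for $j$, then $0\le m_j\le f_j$, and
$$s_j^2\le\frac{r(f_j)^2}4\Big(\frac3{(z+1)^2}+\frac1{(z-1)^2}\Big)\le\frac{r(f_j)^2}{z^2}.$$
The last inequality is equivalent to $z^3-3z^2+1\ge0$. Thus $r(f_{j+1})\ge r(f_j)-s_j\ge(z-1)s_j$, which gives the bound on $v_{j+1}$. By (3.4),
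$$y(f_{j+1})\ge(1-\tfrac1z)y(f_j),\qquad y(m_{j+1})\ge(1-\tfrac3{2z})y(f_j)\ge(1-\tfrac1z)^2y(f_j).$$
This closes the induction. □

Let $T_j=\operatorname{span}(e_{2j+1},\dots,e_n)$, and let $\mathcal U_j$ be the space of matrices in $\mathbb E$ that are scalar on $T_j$. Put $\xi=m_K/d_K$. We define two matrices $X',S'\succeq0$, and spaces $\mathcal M_j$ for $0\le j<K$.

**The LP case.** Let
$$X'=\sum_{j<K}s_je_{2j+1}e_{2j+1}^T+\xi I_{T_K},\qquad S'=\sum_{j<K}s_je_{2j+2}e_{2j+2}^T+\xi I_{T_K},$$
$$\mathcal M_j=\mathcal U_j+\mathbb R\,(e_{2j+1}e_{2j+1}^T-e_{2j+2}e_{2j+2}^T).$$

**The SDP case.** Let
$$g_\pm=\sum_{j<K}\Big(\sqrt{s_j-v_j}\;e_{2j+1}\pm\sqrt{s_j/2}\;e_{2j+2}\Big),$$
$$X'=g_+g_+^T+\xi I_{T_K},\qquad S'=g_-g_-^T+\xi I_{T_K},$$
$$\mathcal M_j=\mathcal U_j+\operatorname{span}\{e_ie_{2j+2}^T+e_{2j+2}e_i^T:\ i\le2j+1\}.$$

In both cases $\mathcal U_j\subset\mathcal M_j\subset\mathcal U_{j+1}$, and $\langle X',I_{T_j}\rangle=\langle S',I_{T_j}\rangle=m_j$. Let $\pi_j$ be the orthogonal projection of $\mathbb E$ onto $\mathcal M_j$. The hard problem has the $K$ constraint matrices
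$$A_{j+1}=\pi_jS'-I,\qquad 0\le j<K. \tag{3.6}$$

### 3.2 Properties

**Lemma 3.2.** *For the problem (3.6):*

(i) *Each $\pi_j$ maps $\mathcal L$ into $\mathcal L$ and $\mathcal L^\perp$ into $\mathcal L^\perp$.*

(ii) *$\pi_{K-1}X'-I\in\mathcal L$.*

*Proof.* For (i), we have $\pi_jA_{i+1}=A_{\min(i,j)+1}$, so $\pi_j$ preserves $\mathcal L^\perp$. Being self-adjoint, it also preserves $\mathcal L$.

For (ii), note that the projection onto $\mathcal U_j$ keeps the leading $2j\times2j$ block and averages the other diagonal entries. For LP this gives
$$\langle\pi_jX',\pi_jS'\rangle=m_j^2/d_j-s_j^2/2=-\varepsilon.$$
For SDP, induction shows that $\sum_{i\le2j}(g_+)_i(g_-)_i=v_j$ and $\sum_{i\le2j+1}(g_+)_i(g_-)_i=s_j$. Also $(g_+)_{2j+2}(g_-)_{2j+2}=-s_j/2$. Hence
$$\langle\pi_jX',\pi_jS'\rangle=v_j^2+m_j^2/d_j-s_j^2=-\varepsilon.$$
In both cases,
$$\langle\pi_{K-1}X'-I,A_{j+1}\rangle=\langle\pi_jX'-I,\pi_jS'-I\rangle=-\varepsilon-2m_0+n=0.\qquad\square$$

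**Theorem 3.3.** *Let $n\ge44$ and let (3.1) hold. On the problem (3.6), every eigenspace-respecting method has gap at least $\varepsilon$ during its first $K$ iterations.*

*Proof.* We first show that, for $j<K$, the directions of iteration $j+1$ lie in $\mathcal M_j$. By induction, the earlier directions lie in $\mathcal U_j$. Since $\dim T_j>n/2$, every selected $W$ and $R$ lies in $\mathcal U_j$.

The map $Y\mapsto WYW$ preserves $\mathcal M_j$. For LP this is immediate. For SDP it holds because $W$ preserves both $\mathbb Re_{2j+2}$ and $\operatorname{span}(e_1,\dots,e_{2j+1})$. The map is self-adjoint, so it commutes with $\pi_j$. By Lemma 3.2(i), $(\pi_j\Delta X,\pi_j\Delta S)$ solves the same system as $(\Delta X,\Delta S)$. Uniqueness gives $\Delta X,\Delta S\in\mathcal M_j$.

Thus each of the first $K$ iterates satisfies $X-I\in\mathcal L\cap\mathcal M_{K-1}$ and $S-I\in\mathcal L^\perp\cap\mathcal M_{K-1}$. It follows that $\langle X-I,S'-I\rangle=\langle X-I,A_K\rangle=0$, and so
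$$\operatorname{tr}X=n-m_0+\langle X,S'\rangle\ge n-m_0.$$
Lemma 3.2(ii) gives $\operatorname{tr}S\ge n-m_0$ in the same way. By (2.2), $\langle X,S\rangle\ge n-2m_0=\varepsilon$. □

## 4 The Primal-dual Interior Point Algorithm

Fix $0<\gamma<\beta<1$ and $0<\nu<1$. Given a strictly feasible pair $(X,S)$ and $\mu>0$, put $W=W(X,S)$ and scale the primal and dual variables by
$$X\mapsto W^{-\frac12}XW^{-\frac12}/\sqrt\mu,\qquad S\mapsto W^{\frac12}SW^{\frac12}/\sqrt\mu.$$
The current pair becomes $(V,V)$, with $V=V(X,S)/\sqrt\mu$. The algorithm maintains $V\succeq\gamma I$.

Write matrices in $2\times2$ block form. The first block corresponds to the eigenvalues of $V$ below $\beta$, and the second to the remaining ones. The first block has order at most $\|V-I\|^2/(1-\beta)^2$.

Let $\mathcal R$ be the span of $I-V$ and all matrices $R_{11}\oplus0$ in $\mathbb E$. Let $\mathcal G_0$ be the set of all $G=G_{11}\oplus tI$ in $\mathbb E$ with $\nu I\preceq G\preceq\nu^{-1}I$. Choose a finite set $\mathcal G\subset\mathcal G_0$ containing $I$ such that every $G\in\mathcal G_0$ has a $G_1\in\mathcal G$ with
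$$\|G_1^{\pm\frac12}-G^{\pm\frac12}\|_2\le\nu^2. \tag{4.1}$$
By compactness, $|\mathcal G|$ can be bounded in terms of $\nu$ and the order of the first block.

For each $G\in\mathcal G$ and each $R$ in a basis of $\mathcal R$, solve
$$D_X+GD_SG=R, \tag{4.2}$$
where $D_X$ and $D_S$ lie in the scaled copies of $\mathcal L$ and $\mathcal L^\perp$. In the original variables this is (2.3), with scaling $W^{\frac12}GW^{\frac12}$ and right-hand side $\sqrt\mu\,W^{\frac12}RW^{\frac12}$.

Let $\mathcal D_X$ and $\mathcal D_S$ be the spans of the solutions. They are orthogonal to each other. In the scaled variables, the next iterate $(X_+,S_+)$ minimizes
$$\Phi(X,S)=\|V(X,S)-I\|^2=\langle X,S\rangle-2F(X,S)+n$$
subject to
$$X\in V+\mathcal D_X,\qquad S\in V+\mathcal D_S,\qquad S\succ0,\qquad X\succeq\gamma^2S^{-1}. \tag{4.3}$$
The last condition says that $V(X,S)\succeq\gamma I$.

On the affine space in (4.3) we have $\langle X,S\rangle=\langle V,X+S\rangle-\|V\|^2$, so the problem is convex. The same identity shows that its sublevel sets are bounded. They are closed because $\gamma>0$, so a minimizer exists.

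> **Algorithm 1.** Primal-dual algorithm with subspace search
>
> **Input:** parameters $\gamma,\beta,\nu$; an update parameter $\theta>0$; an accuracy $\varepsilon$.
>
> $X:=I$; $S:=I$; $\mu:=1$;
> **while** $\langle X,S\rangle\ge\varepsilon$ **do**
> &emsp;scale the pair and form $\mathcal R$ and $\mathcal G$;
> &emsp;solve the systems (4.2);
> &emsp;minimize $\Phi$ subject to (4.3), and undo the scaling to obtain $(X,S)$;
> &emsp;$\mu:=\mu/(1+\theta)^2$;
> **end while**

## 5 Complexity Result

Put $V_0=\gamma I\oplus\beta I$, so that $V_0\preceq V$. For $X,S\succeq0$, define
$$h(X,S)=\langle V_0,X+S\rangle-2\gamma F(X,S).$$
Define $\rho>0$ by
$$\rho^2=2(\beta^2-\gamma^2)\ \text{ for LP},\qquad \rho^2=(\beta-\gamma)(\beta+3\gamma)\ \text{ for SDP}. \tag{5.1}$$
The supremum of $\rho^2$ is $4/\kappa$. It is approached as $\beta\to1$, with $\gamma\to0$ for LP and $\gamma=\frac13$ for SDP.

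### 5.1 A Matrix Inequality

The next lemma is where the two upper bounds differ. It is related to the Fuchs–van de Graaf inequality [7], and the matrix $Q$ in its proof is a contractive completion of the kind studied by Parrott [14].

**Lemma 5.1.** *Let $X,S\in\mathbb E$ be positive semidefinite, with $X_{11}=S_{11}$ and $\operatorname{tr}X_{22}=\operatorname{tr}S_{22}$. Then $h(X,S)\ge0$ and*
$$h(X,S)^2\ge\rho^2\big(\|X-S\|^2-\|X_{11}+S_{11}\|^2\big).$$

*Proof.* Write
$$X-S=\begin{pmatrix}0&B^T\\B&D\end{pmatrix},\qquad\operatorname{tr}D=0.$$
Choose an orthonormal basis of the first block in which the columns of $B$ are orthogonal. Let $\sigma_i$ be their lengths, and let $u_i\ge0$ be the diagonal entries of $X_{11}+S_{11}$. Put
$$J=\{i:u_i<\sqrt2\,\sigma_i\},\qquad \sigma=\sum_{i\in J}\sigma_i,\qquad u=\sum_{i\in J}u_i,\qquad w=\sqrt{\|D\|^2+2\sigma^2}.$$
Then $w\ge u$. Since $2\sigma_i\sigma_k\ge u_iu_k$ for $i,k\in J$,
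$$\|X-S\|^2-\|X_{11}+S_{11}\|^2\le\|D\|^2+\sum_{i\in J}(2\sigma_i^2-u_i^2)\le w^2-u^2. \tag{5.2}$$

Form $U$ from $B$ by normalizing the columns in $J$ and setting the others to zero. Let $\Sigma$ be a symmetric orthogonal matrix with $\langle\Sigma,D\rangle=\|D\|_*$. Define
$$Q=\begin{pmatrix}U^T&0\\0&I\end{pmatrix}\begin{pmatrix}-\cos\varphi\,\Sigma&\sin\varphi\,I\\ \sin\varphi\,I&\cos\varphi\,\Sigma\end{pmatrix}\begin{pmatrix}U&0\\0&I\end{pmatrix}.$$
The middle factor is orthogonal, so $\|Q\|_2\le1$. Since $D$ has trace zero, $\|D\|_*^2\ge2\|D\|^2$. For a suitable $\varphi$ we therefore have
$$\langle Q,X-S\rangle=\|D\|_*\cos\varphi+2\sigma\sin\varphi=\sqrt{\|D\|_*^2+4\sigma^2}\ge\sqrt2\,w.$$

Form $V_1$ from $V_0$ by raising the diagonal entries indexed by $J$ from $\gamma$ to $\beta$. Put $a=\sqrt{\beta^2-\gamma^2}$ and $Y_\pm=V_1\pm aQ$. The matrix $Q$ is supported where $V_1$ equals $\beta I$. Hence $Y_+$ and $Y_-$ are positive definite, commute, and satisfy $Y_+Y_-\succeq\gamma^2I$. Taking $Y=Y_-/\gamma$ in (2.1) gives
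$$2\gamma F(X,S)\le\langle X,Y_-\rangle+\langle S,Y_+\rangle=\langle V_0,X+S\rangle+(\beta-\gamma)u-a\langle Q,X-S\rangle.$$
Therefore
$$h(X,S)\ge\sqrt2\,aw-(\beta-\gamma)u\ge0.$$

For LP we have $B=0$ and $u=0$, so the claim follows from (5.2). For SDP, use $(pw-qu)^2\ge(p^2-q^2)(w^2-u^2)$ with $p=\sqrt2\,a$ and $q=\beta-\gamma$. Here $p^2-q^2=\rho^2$, and (5.2) again gives the claim. □

### 5.2 Decrease of the Proximity During an Iteration

Let $\Phi_0=\|V-I\|^2$, $\Phi_+=\Phi(X_+,S_+)$ and $\delta=\Phi_0-\Phi_+\ge0$. In this subsection $W$ denotes $W(X_+,S_+)$, and $V_+=V(X_+,S_+)$. The constants in $\mathcal O(\cdot)$ depend only on $\beta$ and $\gamma$.

**Lemma 5.2.** *There is $\Lambda\succeq0$ in $\mathbb E$ with the following properties. Put*
$$Z=W^{\frac12}(I+\Lambda)W^{\frac12}-I,\qquad Z'=W^{-\frac12}(I+\Lambda)W^{-\frac12}-I,\qquad E=Z+Z',$$
$$\Omega=W+W^{-1}-2I,\qquad Z_G^\pm=G^{-\frac12}ZG^{-\frac12}\pm G^{\frac12}Z'G^{\frac12}.$$
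*Then $E\succeq\Omega\succeq0$,*
$$\delta=\langle V,E\rangle-2\gamma\operatorname{tr}\Lambda=\langle V-\gamma I,E\rangle+\gamma\langle I+\Lambda,\Omega\rangle, \tag{5.3}$$
*and, for every $G\in\mathcal G$,*
$$4\Phi_+\le\|Z_G^-\|^2-\|(Z_G^+)_{11}\|^2. \tag{5.4}$$

*Proof.* The map $X-\gamma^2S^{-1}$ is matrix concave. Consider the direction with $D_X+D_S=I-V$. Along it, the derivative of this map, compressed to the null space of $V-\gamma^2V^{-1}$, is $(1-\gamma)I$. A short step therefore gives a Slater point for (4.3).

Write the resulting multiplier as $W^{-\frac12}\Lambda W^{-\frac12}$. Complementarity gives $V_+\Lambda=\gamma\Lambda$. By Lemma 2.1(ii), stationarity then reads
$$S_+-I-Z'\perp\mathcal D_X,\qquad X_+-I-Z\perp\mathcal D_S.$$
Since $\mathcal D_X\perp\mathcal D_S$, the number
$$\Gamma=\langle X-I-Z,\ S-I-Z'\rangle \tag{5.5}$$
is the same for all $X\in V+\mathcal D_X$ and $S\in V+\mathcal D_S$. Evaluating it at $(X_+,S_+)$ and at $(V,V)$ gives
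$$\Gamma=\|V_+-I-\Lambda\|^2=\Phi_++2(1-\gamma)\operatorname{tr}\Lambda+\|\Lambda\|^2,$$
$$\Gamma=\Phi_0-\langle V-I,E\rangle+\langle Z,Z'\rangle. \tag{5.6}$$
The definitions give $E\succeq\Omega\succeq0$ and
$$\langle Z,Z'\rangle=2\operatorname{tr}\Lambda+\|\Lambda\|^2-\operatorname{tr}E,\qquad \operatorname{tr}E=2\operatorname{tr}\Lambda+\langle I+\Lambda,\Omega\rangle.$$
These identities imply (5.3).

Now let $G\in\mathcal G$. The space $\mathcal R$ is invariant under congruence by $G^{\pm\frac12}$. By (4.2), we can therefore choose $X$ and $S$ in (5.5) so that
$$G^{-\frac12}(X-I)G^{-\frac12}+G^{\frac12}(S-I)G^{\frac12}=(Z_G^+)_{11}\oplus0.$$
Scale the two factors of (5.5) in the same way and apply $4\langle Y,Y'\rangle\le\|Y+Y'\|^2$. This gives
$$4\Gamma\le\|Z_G^+\|^2-\|(Z_G^+)_{11}\|^2=\|Z_G^-\|^2+4\langle Z,Z'\rangle-\|(Z_G^+)_{11}\|^2.$$
By (5.3), $\langle V-I,E\rangle\le\delta$. Hence (5.6) gives $\Gamma-\langle Z,Z'\rangle\ge\Phi_+$, and (5.4) follows. □

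**Lemma 5.3.** *We have $\operatorname{tr}E_{22}=\mathcal O(\delta)$ and $\|E\|=\mathcal O(\delta+1)$. Moreover, there are $\bar X,\bar S\succeq0$ and $N$ in $\mathbb E$ such that*
$$Z=\bar X+N,\qquad Z'=\bar S-N,\qquad\|N\|^2\le\delta/\gamma,\qquad h(\bar X,\bar S)\le\delta.$$

*Proof.* Put $\zeta=\langle I+\Lambda,\Omega\rangle$. By (5.3), $\zeta\le\delta/\gamma$ and $\operatorname{tr}E_{22}\le\delta/(\beta-\gamma)$.

Let $H_\pm=W^{\pm\frac12}(I+\Lambda)^{\frac12}$. Then $\|H_+-H_-\|^2=\zeta$ and $\|H_++H_-\|_2^2\le2\|E\|+4$. The matrix $Z-Z'$ is the symmetric part of $(H_+-H_-)(H_++H_-)^T$. Using (5.4) with $G=I$, we obtain
$$\|E_{11}\|\le\|Z-Z'\|\le\sqrt{2\zeta(\|E\|+2)}\le\zeta+1+\tfrac12\|E\|.$$
Since $E\succeq0$, we have $\|E\|\le\|E_{11}\|+\operatorname{tr}E_{22}$. Hence $\|E\|=\mathcal O(\delta+1)$.

Let $\Pi$ be the spectral projector of $W$ for the interval $[1,\infty)$. Put
$$\bar X=W^{\frac12}\Lambda W^{\frac12}+\Omega\Pi,\qquad\bar S=W^{-\frac12}\Lambda W^{-\frac12}+\Omega(I-\Pi),\qquad N=W-I-\Omega\Pi.$$
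An eigenvalue $\lambda$ of $W$ gives the eigenvalue $1-1/\lambda$ of $N$ if $\lambda\ge1$, and $\lambda-1$ otherwise. In either case its square is at most $(\lambda-1)^2/\lambda$. Thus $\|N\|^2\le\operatorname{tr}\Omega\le\zeta$.

Finally, Lemma 2.1 gives $F(\bar X,\bar S)\ge\operatorname{tr}\Lambda$. Since $\bar X+\bar S=E$ and $V_0\preceq V$, (5.3) yields $h(\bar X,\bar S)\le\delta$. □

**Theorem 5.4.** *Let $0<\rho_1<\rho$. If $\nu$ is small enough in terms of $\beta,\gamma,\rho_1$ only, then*
$$\sqrt{\Phi_+}\le\sqrt{\Phi_0+\nu^{-4}+2}-\rho_1.$$

*Proof.* Put $\delta'=\delta+\nu^{-4}$, so that $\delta+1\le\delta'$ and $\sqrt\delta\le\nu^2\delta'$. Define
$$\hat X=\bar X+\nu^2\bar S,\qquad\hat S=\bar S+\nu^2\bar X.$$
Then $0\preceq\hat X,\hat S\preceq E$ and $\nu^2\hat S\preceq\hat X\preceq\nu^{-2}\hat S$. The function $h$ is symmetric, convex and positively homogeneous. Hence Lemma 5.3 gives
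$$h(\hat X,\hat S)\le(1+\nu^2)\delta,\qquad\|Z-\hat X\|+\|Z'-\hat S\|=\mathcal O(\nu^2\delta'). \tag{5.7}$$

Choose $G=G_{11}\oplus tI\succ0$ with
$$G_{11}\hat S_{11}G_{11}=\hat X_{11},\qquad t^2\operatorname{tr}\hat S_{22}=\operatorname{tr}\hat X_{22}.$$
We take $G_{11}$ to be the identity on the common null space of $\hat X_{11}$ and $\hat S_{11}$, and $t=1$ if both traces vanish. Testing the first equation on eigenvectors of $G_{11}$ shows that its eigenvalues lie in $[\nu,1/\nu]$. So does $t$, and hence $G\in\mathcal G_0$.

Put $\tilde X=G^{-\frac12}\hat XG^{-\frac12}$ and $\tilde S=G^{\frac12}\hat SG^{\frac12}$. This pair satisfies the hypotheses of Lemma 5.1. The scaling leaves $F$ unchanged. It does not increase the trace of either diagonal block of the sum, because $G_{11}+G_{11}^{-1}\succeq2I$ and $t+t^{-1}\ge2$. Thus $h(\tilde X,\tilde S)\le h(\hat X,\hat S)$, and
$$\|\tilde X-\tilde S\|^2-\|\tilde X_{11}+\tilde S_{11}\|^2\le(1+\nu^2)^2\delta^2/\rho^2. \tag{5.8}$$
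We also have $\|\tilde X_{11}\|^2=\langle\hat X_{11},\hat S_{11}\rangle\le\|E\|^2$ and $\operatorname{tr}\tilde X_{22}\le\operatorname{tr}E_{22}$. The same holds for $\tilde S$, so $\|\tilde X\|+\|\tilde S\|=\mathcal O(\delta')$.

Take $G_1\in\mathcal G$ as in (4.1). Congruence by $G_1^{\pm\frac12}$ enlarges norms by at most $1/\nu$. By (5.7) and (4.1),
$$\|Z_{G_1}^\pm-(\tilde X\pm\tilde S)\|\le\mathcal O(\nu\delta')+2\nu^{\frac32}\big(\|\hat X\|+\|\hat S\|\big)=\mathcal O(\nu\delta').$$
Combining this with (5.4) and (5.8), we get
$$4\Phi_+\le\big(\rho^{-2}+\mathcal O(\nu)\big)\delta'^2.$$
For small $\nu$ this gives $2\rho_1\sqrt{\Phi_+}\le\delta'=\Phi_0-\Phi_++\nu^{-4}$. Completing the square and using $\rho_1^2\le2$ proves the theorem. □

### 5.3 Iteration Complexity

**Theorem 5.5.** *For every $\eta>0$ there are $q$ and $n_0$ with the following property. For $n\ge n_0$ and $0<\varepsilon\le n/2$, Algorithm 1 with suitable parameters is eigenspace-respecting, solves at most $q$ Newton systems per iteration, and stops within*
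$$(1+\eta)\frac{\sqrt{\kappa n}}4\log\frac n\varepsilon$$
*iterations on every problem of Section 2.2.*

*Proof.* By (5.1), we can choose $\beta,\gamma,\rho_1,\rho_2$ so that
$$\frac2{(1+\eta)\sqrt\kappa}<\rho_2<\rho_1<\rho.$$
Take $\nu$ from Theorem 5.4, and put
$$\tau=\frac{\nu^{-4}+2}{2(\rho_1-\rho_2)},\qquad\theta=\frac{\rho_2}{\sqrt n+\tau}.$$

We claim that every iteration starts with $V\succeq\gamma I$ and $\|V-I\|\le\tau$. This is true initially. If it is true at some iteration, Theorem 5.4 gives
$$\|V_+-I\|\le\tau+\frac{\nu^{-4}+2}{2\tau}-\rho_1=\tau-\rho_2.$$
The next $V$ has the eigenvalues of $(1+\theta)V_+\succeq\gamma I$, and
$$\|(1+\theta)V_+-I\|\le\tau-\rho_2+\theta(\sqrt n+\tau)=\tau.$$
This proves the claim.

The first block therefore has order at most $\tau^2/(1-\beta)^2$. So $|\mathcal G|\dim\mathcal R$ is bounded in terms of $\eta$ alone.

Suppose that the earlier directions are scalar on $T$, with $\dim T>n/2$. Then $W(X,S)$ and $V$ are scalar on $T$. For large $n$, the first block has order at most $n/2$, so $T$ lies in the second block. Hence all $G\in\mathcal G$ and $R\in\mathcal R$ are scalar on $T$, and the algorithm is eigenspace-respecting.

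After $k$ iterations the gap is $\mu\|V\|^2\le(1+\theta)^{-2k}(\sqrt n+\tau)^2$. The number of iterations is thus at most
$$1+\frac{\log(n/\varepsilon)+2\tau/\sqrt n}{2\log(1+\theta)}=(1+o(1))\frac{\sqrt n}{2\rho_2}\log\frac n\varepsilon,$$
uniformly for $\varepsilon\le n/2$. The choice of $\rho_2$ gives the stated bound. □

Let $K^*(n,\varepsilon)$ be the least $K$ such that some eigenspace-respecting method reaches a gap below $\varepsilon$ within $K$ iterations on every problem of order $n$ in Section 2.2.

**Theorem 5.6.** *If $n\to\infty$ and $\log2\le\log\frac n\varepsilon=o(\sqrt n)$, then*
$$K^*_{\rm LP}(n,\varepsilon)=\Big(\frac{\sqrt2}4+o(1)\Big)\sqrt n\log\frac n\varepsilon,\qquad K^*_{\rm SDP}(n,\varepsilon)=\Big(\frac{\sqrt3}4+o(1)\Big)\sqrt n\log\frac n\varepsilon.$$

*Proof.* Theorem 5.5 gives the upper bounds. For fixed $\eta\in(0,1)$, the integer $K=\lfloor(1-\eta)\frac{\sqrt{\kappa n}}4\log\frac n\varepsilon\rfloor$ is $o(n)$, and it satisfies (3.1) for large $n$. Theorem 3.3 then gives $K^*>K$. □

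## 6 Comparison with Other Methods

### 6.1 Kernel Function Methods

Lemma 2.3 and Theorem 3.3 have the following consequence.

**Corollary 6.1.** *In the range of Theorem 5.6, there is an SDP problem, depending only on $n$ and $\varepsilon$, on which Algorithm 1 of [20], started at $(I,I)$, needs at least $(\frac{\sqrt3}4-o(1))\sqrt n\log\frac n\varepsilon$ inner iterations to reach a gap below $\varepsilon$. This holds for every kernel, threshold, barrier update and step-size rule.*

The small-update bound of [20] therefore has the optimal order. Its large-update bound can be improved by a factor of order at most $n^{1/4}$.

### 6.2 Comments

The systems of one iteration are selected together. A corrector whose right-hand side is computed from a predictor counts as a further iteration. Theorem 5.5 counts iterations only: the number $q$ is very large, and the convex subproblem (4.3), which has at most $2q$ variables, is solved exactly. We make no claim of practical efficiency.

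For LP, one coefficient matrix per iteration suffices. Indeed, for diagonal matrices (4.2) implies $D_X+t^2D_S\in\mathcal R$. Hence $\mathcal G=\{I\}$ produces the same spans $\mathcal D_X$ and $\mathcal D_S$.

The lower bounds use the exact multiplicities of our examples, and they do not apply to methods that break them. In particular, they do not cover the weighted barriers of Lee and Sidford [11] and Song and Zhang [18]. Nor do they cover the method of Jiang, Kyng and Zöcklein [10], which works with a complete projection matrix.

## 7 Conclusions and Future Works

For eigenspace-respecting IPMs with a central start and $\log2\le\log\frac n\varepsilon=o(\sqrt n)$, the optimal leading constants are $\sqrt2/4$ for LP and $\sqrt3/4$ for SDP. The difference comes from the off-diagonal entries that join old eigenvectors to new ones. These entries appear in the spaces $\mathcal M_j$ and in the block $B$ of Lemma 5.1.

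Two questions remain. The first is whether the two constants can be attained with a single Newton system per iteration. The second is what the constant is for products of second-order cones.
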